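\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{aspt}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ts}{\theta^{\star}}
\newcommand{\thh}{\widehat{\theta}}
\newcommand{\thb}{\overline{\theta}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof of Asymptotic Normality\\ under Adaptive Sampling with LinUCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fan, Tan and Wei obtained a central limit theorem, at the rate $(\beta^2T)^{-1/4}$, for the estimator produced by LinUCB on the unit ball with exploration parameter $\beta$. Their argument follows the eigenvalues and eigenvectors of the design matrix through four phases. We give a short proof with no phases and no eigenvector perturbation. An elementary inequality for one round of LinUCB telescopes into a comparison between the trace and the log-determinant of the normalized design matrix, and this comparison forces the matrix to converge to the identity. The only probabilistic tools are the standard self-normalized tail bound and the martingale central limit theorem. The proof works whenever $\beta\to\infty$ and $\beta=o(\sqrt T/\log T)$, which contains the original range.
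\end{abstract}

\tableofcontents

\section{Introduction}

When each measurement is chosen in light of the earlier ones, least squares estimates need not be asymptotically normal, and the usual confidence sets can fail. A classical remedy is to show that the random design matrix is asymptotically deterministic \citep{lai1982}, a property now called stability. The martingale central limit theorem then does the rest, so the difficulty lies in understanding the sampling rule.

We consider this problem for the linear bandit
\begin{equation}\label{eq:model}
r_t=\langle a_t,\ts\rangle+\epsilon_t,\qquad t=1,\dots,T,
\end{equation}
where $\ts\in\R^d$ is an unknown unit vector and the actions $a_t$ are chosen from the unit ball by LinUCB \citep{li2010,abbasi2011} with exploration parameter $\beta$. Let $\thh_T$ be the normalized ridge estimator, and let the columns of $U$ be an orthonormal basis of $(\ts)^\perp$. The main result of \citet[Theorem~1]{fan2025} is that
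\begin{equation}\label{eq:clt}
\Big(\frac{2\beta^2T}{d+1}\Big)^{1/4}U^\top\big(\thh_T-\ts\big)\xrightarrow{\ d\ }\N(0,\sigma^2I_{d-1})\qquad\text{as }T\to\infty,
\end{equation}
provided that
\begin{equation}\label{eq:range}
\beta\gg d^2\big(\sigma\sqrt{d+\log\log T}+1\big)\qquad\text{and}\qquad\beta=O(\mathrm{poly}\log T).
\end{equation}
The limit is simple and explicit, yet its derivation takes about fifty pages. We therefore ask:
\begin{center}
\emph{Can the limit law of LinUCB be derived without tracking\\ the spectral decomposition of its design matrix?}
\end{center}

\subsection{Prior art}

To our knowledge, the only earlier proof of \eqref{eq:clt} is the original one. It starts from a time-uniform bound of order $\sqrt{\log\log T}$ on the self-normalized estimation error, obtained from a weighted covering net. It then follows the design matrix through the secular equation for rank-one updates, in four phases. First a spectral gap opens. Then the non-leading eigenvalues grow like $\sqrt t$, the leading eigenvector aligns with $\ts$, and finally the non-leading eigenvalues merge.

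The closest other works on the unit ball give orders of growth, which do not identify the limit in \eqref{eq:clt}. \citet{banerjee2023} bound the smallest eigenvalue of the expected design from below for algorithms with low regret. \citet{benyahmed2026} obtain a high-probability lower bound of order $\sqrt t$ for LinUCB with any positive width on smooth, strongly convex action sets. They use a capped log-determinant potential and a doubling argument. \citet{guclu2026} obtain the same order for variants of UCB and Thompson sampling on the sphere.

\subsection{Our contributions}

\begin{itemize}
\item We give a complete proof of \eqref{eq:clt} in a few pages (Theorem~\ref{thm:clt}), using no result of \citet{fan2025}. Condition \eqref{eq:range} is relaxed to $\beta\to\infty$ and $\beta=o(\sqrt T/\log T)$.
\item We replace the four phases by one deterministic inequality (Proposition~\ref{prop:main}). It holds from the first round, for an arbitrary sequence of estimates, and its proof is a telescoping sum. The alignment, isotropy and exact size of the design then follow together (Theorem~\ref{thm:design}).
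\item We need no iterated-logarithm bound. The estimation error is bounded in terms of the final design (Theorem~\ref{thm:noise}), and the resulting inequality closes by itself. No burn-in period, stopping time or induction is involved.
\end{itemize}
As in \eqref{eq:clt}, both $d$ and $\sigma$ are fixed. We do not track how constants depend on them. Nor do we reprove the intermediate finite-sample statements of \citet{fan2025}, such as their rate for the leading eigenvector, since the limit theorem does not need them.

\subsection{Other related works}

\paragraph{Stability of bandit algorithms.}
For finitely many independent arms, stability of UCB is studied by \citet{kalvit2021}, \citet{khamaru2024} and \citet{han2024}. \citet{shen2026} build on the analysis of \citet{fan2025} in their study of directional stability. \citet{liu2026} prove a central limit theorem for LinUCB with a finite action set and reward gaps of order $T^{-1/2}$. In that regime the bonus dominates the reward, and LinUCB approximately follows the algorithm of \citet{wynn1970} for maximizing the log-determinant. Our argument is related in spirit, but here the reward and the bonus remain in balance.

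\paragraph{Sources of the techniques.}
The description of LinUCB as a maximization over an ellipsoid, and the use of the log-determinant to sum its bonuses, are standard \citep{dani2008,abbasi2011}. The normalization we use is the one found by \citet{fan2025}. \citet{benyahmed2026} test the ellipsoid along its longest axis; Lemma~\ref{lem:round} adds a second direction, which gives the exact constant. Splitting an action's deviation from $\ts$ into exploration and estimation error also underlies \citet{guclu2026}. The matrix discrepancy we use is Stein's loss \citep{james1961}. Our union bound over regularizers is a simple form of stitching; \citet{whitehouse2023} give general self-normalized bounds that likewise pay the logarithm of a condition number.

\subsection{Organization and notation}

\paragraph{Paper organization.}
Section~\ref{sec:prelim} describes the model and the algorithm. Section~\ref{sec:main} states the theorems, Section~\ref{sec:cov} presents the deterministic inequality behind them, and Section~\ref{sec:conclusion} concludes. The appendices contain all the proofs.

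\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|z\|_A=\sqrt{z^\top Az}$, and $\preceq$ for the positive semidefinite order. The relation $f\gg g$ means $f/g\to\infty$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $\sigma$ and may change from line to line.

\section{Preliminaries}\label{sec:prelim}

\subsection{Stochastic linear bandits}

For each horizon $T$, the learner interacts with model \eqref{eq:model}, where $\|\ts\|=1$. The history after $t$ rounds is $\F_t$, and $a_t$ is $\F_{t-1}$-measurable. Actions are identified with their feature vectors. We fix a matrix $U\in\R^{d\times(d-1)}$ such that $(\ts,U)$ is orthogonal.

\subsection{The LinUCB algorithm}

After $t\ge0$ rounds, the design matrix, the ridge estimator and its normalization are
\[
\Lambda_t=I_d+\sum_{s=1}^ta_sa_s^\top,\qquad
\thb_t=\Lambda_t^{-1}\sum_{s=1}^ta_sr_s,\qquad
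\thh_t=\thb_t/\|\thb_t\|.
\]
If $\thb_t=0$, as happens at $t=0$, then $\thh_t$ may be any $\F_t$-measurable unit vector. Given a deterministic $\beta=\beta(T)>0$, LinUCB plays
\begin{equation}\label{eq:ucb}
a_{t+1}\in\operatorname*{arg\,max}_{a\in\mathcal A}\Big\{\langle a,\thh_t\rangle+\beta\|a\|_{\Lambda_t^{-1}}\Big\},
\end{equation}
where $\mathcal A$ is the action set and ties are broken by any measurable rule. We write $\lambda_t$ for the smallest eigenvalue of $\Lambda_t$; it is nondecreasing in $t$ and at least $1$. By \eqref{eq:model},
\begin{equation}\label{eq:error}
\thb_t-\ts=\Lambda_t^{-1}(\eta_t-\ts),\qquad\text{where }\eta_t=\sum_{s=1}^ta_s\epsilon_s.
\end{equation}

\subsection{Stability through trace and determinant}

We compare $\Lambda_t$ with the deterministic matrix
\begin{equation}\label{eq:sigma}
\Sigma_t=\tau_t\,\ts(\ts)^\top+n_t\,UU^\top,\qquad
\tau_t=t+d,\qquad n_t=\sqrt{\frac{2\beta^2\tau_t}{d+1}}.
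\end{equation}
For $0\le t\le T$, put $M_t=\Sigma_T^{-1/2}\Lambda_t\Sigma_T^{-1/2}$, where the normalization is always the one at the horizon. The form of stability we need is $M_T\to I_d$ in probability.

To prove it we use the function $\psi(y)=y-1-\log y$ on $(0,\infty)$. Since $\log y\le2(\sqrt y-1)$,
\begin{equation}\label{eq:psi}
\psi(y)\ge(\sqrt y-1)^2\ge y/2-1.
\end{equation}
If $m_1,\dots,m_d$ are the eigenvalues of $M_T$, then Stein's loss is
\begin{equation}\label{eq:stein}
\tr M_T-d-\log\det M_T=\sum_{i=1}^d\psi(m_i).
\end{equation}
Stability therefore follows from the single scalar bound $\tr M_T\le d+\log\det M_T+o_p(1)$.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

We work under the two assumptions of \citet{fan2025}.

\begin{aspt}[Unit ball]\label{as:ball}
The action set is $\mathcal A=\{a\in\R^d:\|a\|\le1\}$, with $d\ge2$.
\end{aspt}

\begin{aspt}[Sub-Gaussian noise]\label{as:noise}
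Each $\epsilon_t$ is $\F_t$-measurable and, for a fixed $\sigma>0$ and all $u\in\R$,
\[
\E[\epsilon_t\mid\F_{t-1}]=0,\qquad
\E[\epsilon_t^2\mid\F_{t-1}]=\sigma^2,\qquad
\E[e^{u\epsilon_t}\mid\F_{t-1}]\le e^{\sigma^2u^2/2}.
\]
\end{aspt}

\subsection{Main theorems: asymptotic normality and confidence sets}

\begin{thm}[Asymptotic normality]\label{thm:clt}
Under Assumptions~\ref{as:ball} and~\ref{as:noise}, suppose that $\beta\to\infty$ and $\beta=o(\sqrt T/\log T)$ as $T\to\infty$. Then $\Sigma_T^{1/2}(\thb_T-\ts)\xrightarrow{d}\N(0,\sigma^2I_d)$, and
\[
\Big(\frac{2\beta^2T}{d+1}\Big)^{1/4}U^\top\big(\thh_T-\ts\big)\xrightarrow{\ d\ }\N(0,\sigma^2I_{d-1}).
\]
\end{thm}

Every $\beta$ satisfying \eqref{eq:range} meets these hypotheses, so Theorem~\ref{thm:clt} contains Theorem~1 of \citet{fan2025}. Their two confidence sets remain valid on the wider range.

\begin{cor}[Confidence sets]\label{cor:sets}
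In the setting of Theorem~\ref{thm:clt}, let $\widehat\sigma^2$ be a consistent estimator of $\sigma^2$, and let $\chi^2_{d-1,1-\delta}$ be the $(1-\delta)$-quantile of $\chi^2_{d-1}$. Each of the events
\[
\|\thh_T-\ts\|^2\le\widehat\sigma^2\sqrt{\frac{d+1}{2\beta^2T}}\;\chi^2_{d-1,1-\delta}
\qquad\text{and}\qquad
\|\thh_T-\ts\|_{\Lambda_T}^2\le\widehat\sigma^2\chi^2_{d-1,1-\delta}
\]
has probability tending to $1-\delta$.
\end{cor}

\subsection{Technical overview}

Theorem~\ref{thm:clt} rests on two finite-sample statements. For $T\ge3$ and $\delta\in(0,1)$, define
\begin{equation}\label{eq:rho}
\rho=\sqrt{\log(e/\delta)}\,\Big(\frac1\beta+\frac{\beta\log T}{\sqrt T}\Big).
\end{equation}
For fixed $\delta$, the conditions on $\beta$ in Theorem~\ref{thm:clt} say exactly that $\rho\to0$.

\paragraph{Cumulative estimation error.}
The information that LinUCB collects orthogonally to $\ts$ should be of order $n_T$. It is enough to show that the total squared estimation error is of smaller order. We allow the bound to depend on the random quantity $\tr M_T$, which is not yet controlled.

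\begin{thm}[Control of the estimation error]\label{thm:noise}
Under Assumptions~\ref{as:ball} and~\ref{as:noise}, if $\rho\le1$, then with probability at least $1-\delta$,
\[
\sum_{t=0}^{T-1}\|\thb_t-\ts\|^2\le C\rho^2\,n_T\tr M_T.
\]
\end{thm}

\paragraph{Characterization of $\Lambda_T$.}
Theorem~\ref{thm:noise} and the deterministic inequality of Section~\ref{sec:cov} together give
\[
\tr M_T-d-\log\det M_T\le C\rho\tr M_T.
\]
By \eqref{eq:psi} and \eqref{eq:stein}, the left side is at least $\frac12\tr M_T-d$. For small $\rho$ the trace is therefore bounded, and so Stein's loss is $O(\rho)$.

\begin{thm}[Stability]\label{thm:design}
Under Assumptions~\ref{as:ball} and~\ref{as:noise}, there are constants $c,C>0$ such that, if $\rho\le c$, then with probability at least $1-\delta$,
\[
\big\|\Sigma_T^{-1/2}\Lambda_T\Sigma_T^{-1/2}-I_d\big\|\le C\sqrt\rho.
\]
\end{thm}

In particular, every non-leading eigenvalue of $\Lambda_T$ equals $(1+O(\sqrt\rho))n_T$. Theorem~\ref{thm:clt} now follows from the martingale central limit theorem, as in \citet{lai1982}.

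\section{Non-asymptotic evolution of the design matrix}\label{sec:cov}

We follow two scalars,
\[
\xi_t=\sqrt{1-\langle a_{t+1},\thh_t\rangle^2}
\qquad\text{and}\qquad
L_t=\log\frac{\det\Lambda_t}{\det\Sigma_t}=\log\frac{\det\Lambda_t}{\tau_tn_t^{d-1}}.
\]
The first measures how far the next action departs from the current estimate. The second compares the volume of the design with its target, and $L_T=\log\det M_T$. Neither definition involves $\ts$.

\begin{prop}[Exploration and volume]\label{prop:main}
Let $\beta\ge1$, let $\thh_0,\thh_1,\dots$ be arbitrary unit vectors, and let the actions follow \eqref{eq:ucb} on the unit ball. There is a constant $C_0>0$, depending only on $d$, such that the quantity
\[
B_t=d-1+L_t+C_0\frac{\beta\log\tau_t}{\sqrt{\tau_t}}
\]
satisfies, for every $t\ge0$,
\begin{equation}\label{eq:prop}
\sum_{s=0}^{t-1}\xi_s^2\le n_tB_t
\qquad\text{and}\qquad
\frac{n_t}{\lambda_t}\le8(1+B_t).
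\end{equation}
In particular, $B_t\ge0$.
\end{prop}

To see why this is the right inequality, suppose that $\thh_s=\ts$ for all $s$. Then $\xi_s=\|U^\top a_{s+1}\|$, so $\tr M_T\le1+(d-1+\sum_{s<T}\xi_s^2)/n_T$. The first bound in \eqref{eq:prop} gives $\tr M_T\le d+\log\det M_T+o(1)$, which is stability. The second bound and the sign of $B_t$ are needed only to control the noise.

The proof, in Appendix~\ref{app:prop}, shows that $\xi_s^2$ is at most the increment of $n_s(d-1+L_s)$, up to errors whose sum is $O(\beta^2\log\tau_t)$.

\section{Conclusion and future work}\label{sec:conclusion}

The limit law of LinUCB on the unit ball follows from a comparison of one trace with one determinant. The comparison comes from a single round of the algorithm and holds whether or not the estimates are accurate. This is why the early rounds need no separate treatment and why $\beta$ may diverge arbitrarily slowly.

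We leave two questions open. The first is the limit law for bounded $\beta$, where our bounds on the estimation error and on the exploration have the same order. The second is whether Lemma~\ref{lem:round} has an equally sharp analogue for other smooth, strongly convex action sets.

\appendix

\section{Technical preparations}\label{app:prep}

The logical order of the results is Lemma~\ref{lem:round}, Proposition~\ref{prop:main}, Theorem~\ref{thm:noise}, Theorem~\ref{thm:design}, Theorem~\ref{thm:clt}.

\subsection{Elementary facts}

The objective in \eqref{eq:ucb} is positively homogeneous and is positive at $\thh_t$. Hence $\|a_{t+1}\|=1$ and $\tr\Lambda_t=\tau_t$.

Put $\gamma=\beta^2/(d+1)$ and $h_t=n_{t+1}-n_t$. Then $n_t^2=2\gamma\tau_t$, so $h_t(n_t+n_{t+1})=2\gamma$ and
\begin{equation}\label{eq:h}
n_th_t\le\gamma\le n_{t+1}h_t,\qquad\beta\le n_t\le n_{t+1}\le2n_t.
\end{equation}
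If $\rho\le1$, then $1\le\beta\le\sqrt T$, and therefore
\begin{equation}\label{eq:trace}
n_T\le\tau_T\qquad\text{and}\qquad\tr M_T\ge\tr\Lambda_T/\tau_T=1.
\end{equation}

\subsection{Auxiliary lemmas}

The first lemma carries everything else we use about rule \eqref{eq:ucb}. It is proved in Appendix~\ref{app:lemma}.

\begin{lem}[One round of LinUCB]\label{lem:round}
In the setting of Proposition~\ref{prop:main}, let $w_t=\|a_{t+1}\|_{\Lambda_t^{-1}}$. Then
\[
\xi_t^2+\frac{(d-1)\gamma}{\lambda_t}+\frac{4\gamma}{n_t}\le2\beta w_t+\beta^2w_t^2.
\]
\end{lem}

The other two lemmas are standard, and neither depends on the sampling rule.

\begin{lem}[{\citealp[Theorem~1]{abbasi2011}}]\label{lem:selfnorm}
Under Assumption~\ref{as:noise}, let $V$ be a deterministic positive definite matrix, let $V_t=V+\sum_{s\le t}a_sa_s^\top$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, simultaneously for all $t\ge0$,
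\[
\|\eta_t\|_{V_t^{-1}}^2\le\sigma^2\Big(\log\frac{\det V_t}{\det V}+2\log\frac1\delta\Big).
\]
\end{lem}

\begin{lem}[Martingale central limit theorem]\label{lem:mclt}
For each $T$, let $X_{T,1},\dots,X_{T,T}\in\R^d$ be martingale differences for a filtration $(\F_{T,t})_t$. Suppose that $\sum_t\E[X_{T,t}X_{T,t}^\top\mid\F_{T,t-1}]\to\sigma^2I_d$ in probability and that $\sum_t\E\|X_{T,t}\|^4\to0$. Then $\sum_tX_{T,t}\xrightarrow{d}\N(0,\sigma^2I_d)$.
\end{lem}

Lemma~\ref{lem:mclt} is Theorem~35.12 of \citet{billingsley1995} with the Cram\'er--Wold device; the fourth-moment condition implies Lindeberg's.

\section{Proof of Theorem~\ref{thm:clt} and Corollary~\ref{cor:sets}}

\paragraph{Step 1: the ridge estimator.}
Theorem~\ref{thm:design}, applied with each fixed $\delta$, shows that $M_T\to I_d$ in probability. Let $X_{T,t}=\Sigma_T^{-1/2}a_t\epsilon_t$. The conditional covariances of these vectors sum to $\sigma^2(M_T-\Sigma_T^{-1})$, which tends to $\sigma^2I_d$ in probability. Sub-Gaussianity gives $\E\epsilon_t^4\le C$, so for large $T$ we have $\sum_t\E\|X_{T,t}\|^4\le CT/n_T^2\le C/\beta^2\to0$. By \eqref{eq:error}, Lemma~\ref{lem:mclt} and Slutsky's lemma,
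\[
\Sigma_T^{1/2}(\thb_T-\ts)=M_T^{-1}\Big(\sum_{t=1}^TX_{T,t}-\frac{\ts}{\sqrt{\tau_T}}\Big)\xrightarrow{\ d\ }\N(0,\sigma^2I_d).
\]

\paragraph{Step 2: the normalized estimator.}
Step~1 implies that $\thb_T\to\ts$, and so $\|\thb_T\|\to1$, in probability. Since $U^\top\ts=0$ and $U^\top\Sigma_T^{1/2}=\sqrt{n_T}\,U^\top$, whenever $\thb_T\ne0$ we have
\[
\sqrt{n_T}\,U^\top(\thh_T-\ts)=\frac{U^\top\Sigma_T^{1/2}(\thb_T-\ts)}{\|\thb_T\|}.
\]
The right side converges in distribution to $\N(0,\sigma^2I_{d-1})$. As $\tau_T/T\to1$, this proves Theorem~\ref{thm:clt}.

\paragraph{Step 3: the confidence sets.}
With probability tending to one, $\langle\thh_T,\ts\rangle\ge0$, and then
\[
0\le1-\langle\thh_T,\ts\rangle\le1-\langle\thh_T,\ts\rangle^2=\|U^\top\thh_T\|^2=O_p(1/n_T).
\]
Thus $n_T\|\thh_T-\ts\|^2$ and $\|\thh_T-\ts\|_{\Sigma_T}^2$ both equal $n_T\|U^\top\thh_T\|^2+O_p(\tau_T/n_T^2)$. Since $\tau_T/n_T^2=(d+1)/(2\beta^2)\to0$, both converge in distribution to $\sigma^2\chi_{d-1}^2$. Because $M_T\to I_d$, we may replace $\Sigma_T$ by $\Lambda_T$. Corollary~\ref{cor:sets} follows. \qed

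\section{Proof of Theorem~\ref{thm:noise}}

Write $x=\tr M_T$, so that $x\ge1$ by \eqref{eq:trace}. For $0\le t\le T$, set
\[
H_t=\log\frac{ex\tau_T}{\tau_t}+\frac{\beta\log\tau_t}{\sqrt{\tau_t}}\ \ge1.
\]

\paragraph{Step 1: pathwise bounds on the design.}
By \eqref{eq:sigma}, $L_t=\log\det M_t+\frac{d+1}2\log(\tau_T/\tau_t)$. Proposition~\ref{prop:main} therefore gives
\[
0\le B_t\le\log\det M_t+CH_t.
\]
Since $M_t\preceq M_T$, every eigenvalue of $M_t$ is at most $x$. Hence $B_t\le d\log x+CH_t\le CH_t$, and the second bound in \eqref{eq:prop} applies. The display also shows that $-\log\det M_t\le CH_t$. We obtain
\begin{equation}\label{eq:crude}
\frac1{\lambda_t}\le\frac{CH_t}{n_t},\qquad
\log\|M_t^{-1}\|\le(d-1)\log x-\log\det M_t\le CH_t.
\end{equation}

\paragraph{Step 2: a union bound over regularizers.}
For each integer $k\ge1$, apply Lemma~\ref{lem:selfnorm} with the deterministic matrix $V=\Sigma_T/k$ and failure probability $\delta/(2k^2)$. With probability at least $1-\delta$, its conclusion holds for all $k$ and $t$ at once. We work on this event.

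Given $t$, take $k=\lceil\|M_t^{-1}\|\rceil$. Then $V\preceq\Lambda_t$, so $V_t\preceq2\Lambda_t$ and $\det V_t/\det V\le\det(2kM_t)\le(2kx)^d$. Also $\log k\le CH_t$ by \eqref{eq:crude}. Consequently,
\[
\|\eta_t\|_{\Lambda_t^{-1}}^2\le2\|\eta_t\|_{V_t^{-1}}^2
\le2\sigma^2\Big(d\log(2kx)+2\log\frac{2k^2}\delta\Big)\le CH_t\log(e/\delta).
\]
By \eqref{eq:error} and \eqref{eq:crude},
\begin{equation}\label{eq:pointwise}
\|\thb_t-\ts\|^2\le\frac{\big(\|\eta_t\|_{\Lambda_t^{-1}}+1\big)^2}{\lambda_t}\le C\log(e/\delta)\,\frac{H_t^2}{n_t}.
\end{equation}

\paragraph{Step 3: summation.}
The function $u\mapsto u^{-1/2}\log^2(ex\tau_T/u)$ decreases on $(0,\tau_T]$. Rescaling $u$ by $\tau_T$ shows that its integral over this interval is at most $C\sqrt{\tau_T}\log^2(ex)$. The series $\sum_t\tau_t^{-3/2}\log^2\tau_t$ converges. Therefore
\[
\frac1{n_T}\sum_{t=0}^{T-1}\frac{H_t^2}{n_t}
\le\frac{C}{\beta^2\sqrt{\tau_T}}\Big(\sqrt{\tau_T}\log^2(ex)+\beta^2\Big)
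\le Cx\Big(\frac1{\beta^2}+\frac1{\sqrt T}\Big)
\le Cx\Big(\frac1\beta+\frac\beta{\sqrt T}\Big)^2,
\]
where we used $x\ge1$ and $\log^2(ex)\le4x$. Together with \eqref{eq:pointwise} and \eqref{eq:rho}, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:design}}

Assume $\rho\le1$ and work on the event of Theorem~\ref{thm:noise}. Write $x=\tr M_T\ge1$ and $R=\sum_{t=0}^{T-1}\|U^\top a_{t+1}\|^2$. By \eqref{eq:sigma},
\begin{equation}\label{eq:x}
x=\frac{(\ts)^\top\Lambda_T\ts}{\tau_T}+\frac{d-1+R}{n_T},
\qquad\text{so}\qquad
\frac R{n_T}\le x\le1+\frac{d-1+R}{n_T}.
\end{equation}

\paragraph{Step 1: separate exploration from estimation error.}
The quantity $\|U^\top\thh_t\|=(1-\langle\thh_t,\ts\rangle^2)^{1/2}$ is the distance from $\ts$ to the line spanned by $\thh_t$. That line contains $\thb_t$, so $\|U^\top\thh_t\|\le\|\thb_t-\ts\|$. Splitting $a_{t+1}$ into its components orthogonal and parallel to $\thh_t$ gives
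\[
\|U^\top a_{t+1}\|\le\xi_t+\|\thb_t-\ts\|.
\]
For nonnegative numbers, $p\le q+r$ implies $p^2\le\frac12(p^2+q^2)+pr$, that is, $p^2\le q^2+2pr$. We apply this for each $t$ and sum. By Cauchy--Schwarz, Proposition~\ref{prop:main}, Theorem~\ref{thm:noise} and $R\le n_Tx$,
\[
R\le\sum_{t=0}^{T-1}\xi_t^2+2\Big(R\sum_{t=0}^{T-1}\|\thb_t-\ts\|^2\Big)^{1/2}\le n_T(B_T+C\rho x).
\]

\paragraph{Step 2: bound Stein's loss.}
We have $B_T\le d-1+\log\det M_T+C\rho$ and $1/n_T\le1/\beta\le\rho$. Substituting into \eqref{eq:x} and using \eqref{eq:stein}, we find a constant $C_1$ such that
\[
\sum_{i=1}^d\psi(m_i)=x-d-\log\det M_T\le C_1\rho x.
\]
By \eqref{eq:psi}, the left side is at least $x/2-d$. If $\rho\le1/(4C_1)$, it follows that $x\le4d$. Using \eqref{eq:psi} again, $(\sqrt{m_i}-1)^2\le4dC_1\rho$ for every $i$. Since $m_i\le4d$, this gives $|m_i-1|\le C\sqrt\rho$. \qed

\section{Proof of Proposition~\ref{prop:main}}\label{app:prop}

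We express both sides of Lemma~\ref{lem:round}, at time $s$, in terms of $L_s$ and $L_{s+1}$.

\paragraph{Step 1: the right side.}
Let $\ell_s=\log(1+w_s^2)$. By the matrix determinant lemma, $\ell_s=\log\det\Lambda_{s+1}-\log\det\Lambda_s$. We have $w_s^2/(1+w_s^2)\le\ell_s$, and hence $w_s^2\le2\ell_s$ because $w_s\le1$. By the AM--GM inequality, \eqref{eq:h} and $n_{s+1}\ge1$,
\begin{align*}
2\beta w_s+\beta^2w_s^2
&\le n_{s+1}\frac{w_s^2}{1+w_s^2}+\frac{\beta^2}{n_{s+1}}(1+w_s^2)+\beta^2w_s^2\\
&\le n_{s+1}\ell_s+(d+1)h_s+4\beta^2\ell_s.
\end{align*}
Since $\det\Sigma_s$ is proportional to $n_s^{d+1}$, we have $\ell_s=L_{s+1}-L_s+(d+1)\log(n_{s+1}/n_s)$. Moreover, by \eqref{eq:h} and $n_s\ge1$,
\[
n_{s+1}\log\frac{n_{s+1}}{n_s}\le\frac{n_{s+1}h_s}{n_s}=h_s+\frac{h_s^2}{n_s}\le h_s+\frac{\gamma^2}{n_s^2}=h_s+\frac{\gamma}{2\tau_s}.
\]
Therefore
\begin{equation}\label{eq:right}
2\beta w_s+\beta^2w_s^2\le n_{s+1}(L_{s+1}-L_s)+2(d+1)h_s+\beta^2\Big(4\ell_s+\frac1{\tau_s}\Big).
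\end{equation}

\paragraph{Step 2: the left side.}
Let $\nu_1\ge\dots\ge\nu_d=\lambda_s$ be the eigenvalues of $\Lambda_s$. They sum to $\tau_s$, so $\nu_1\ge\tau_s/d$ and
\[
\frac{\tau_s}{\det\Lambda_s}=\sum_{i=1}^d\prod_{j\ne i}\frac1{\nu_j}
\le\frac1{\lambda_s^{d-1}}+\frac{d-1}{\nu_1\lambda_s^{d-2}}
\le\Big(\frac1{\lambda_s}+\frac d{\tau_s}\Big)^{d-1}.
\]
With $y_s=n_s(1/\lambda_s+d/\tau_s)$, this says that $(d-1)\log y_s\ge-L_s$. Since $y_s=\psi(y_s)+1+\log y_s$ and $\psi\ge0$, we get $(d-1)y_s\ge\psi(y_s)+d-1-L_s$. Using $\gamma\ge n_sh_s$,
\begin{equation}\label{eq:left}
\frac{(d-1)\gamma}{\lambda_s}+\frac{4\gamma}{n_s}
\ge h_s\big((d-1)y_s+4\big)-\frac{d\beta^2}{\tau_s}
\ge h_s\big(\psi(y_s)+d+3-L_s\big)-\frac{d\beta^2}{\tau_s}.
\end{equation}

\paragraph{Step 3: telescoping.}
Insert \eqref{eq:right} and \eqref{eq:left} into Lemma~\ref{lem:round}. Because $n_{s+1}(L_{s+1}-L_s)+h_sL_s=n_{s+1}L_{s+1}-n_sL_s$, the result is
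\[
\xi_s^2+h_s\psi(y_s)\le n_{s+1}(d-1+L_{s+1})-n_s(d-1+L_s)+\beta^2\Big(4\ell_s+\frac{d+1}{\tau_s}\Big).
\]
Sum over $0\le s<t$. We have $\sum_{s<t}\ell_s=\log\det\Lambda_t\le d\log\tau_t$ and $\sum_{s<t}1/\tau_s\le\log\tau_t$. Since $1\le n_0\le\sqrt2\beta$, the initial term satisfies $-n_0(d-1+L_0)\le n_0\log(dn_0^{d-1})\le4d\beta^2$. Finally, $\log\tau_t\ge\log2$ and $n_t\beta/\sqrt{\tau_t}=\beta^2\sqrt{2/(d+1)}$. So for $C_0$ large enough, depending only on $d$,
\begin{equation}\label{eq:summed}
\sum_{s<t}\xi_s^2+\sum_{s<t}h_s\psi(y_s)\le n_tB_t-\beta^2.
\end{equation}
As $\psi\ge0$, the first bound in \eqref{eq:prop} follows.

For the second bound, let $s<t$. By \eqref{eq:psi} and $\lambda_s\le\lambda_t$, we have $\psi(y_s)\ge n_s/(2\lambda_t)-1$. By \eqref{eq:h}, $h_sn_s\ge\gamma/2$. Hence
\[
\sum_{s<t}h_s\psi(y_s)\ge\frac{t\gamma}{4\lambda_t}-n_t=\frac{n_t^2-n_0^2}{8\lambda_t}-n_t\ge\frac{n_t^2}{8\lambda_t}-n_t-\beta^2.
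\]
Comparing with \eqref{eq:summed} gives $n_t/\lambda_t\le8(1+B_t)$. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:lemma}

Let $\mu=\langle a_{t+1},\thh_t\rangle+\beta w_t$ be the maximum in \eqref{eq:ucb}. If $\|z\|_{\Lambda_t}\le\beta$, then Cauchy--Schwarz gives $\langle a,\thh_t+z\rangle\le\langle a,\thh_t\rangle+\beta\|a\|_{\Lambda_t^{-1}}\le\mu$ for every unit vector $a$. Thus $\|\thh_t+z\|\le\mu$. We use one choice of $z$.

Let $v$ be a unit eigenvector of $\Lambda_t$ for $\lambda_t$, with $\langle v,\thh_t\rangle\ge0$. Write $\thh_t=v\cos\alpha+u\sin\alpha$, where $u\perp v$ is a unit vector and $\alpha\in[0,\pi/2]$. Take
\[
z=pv+qu,\qquad p=\sqrt{\frac{(d-1)\gamma}{\lambda_t}},\qquad q=\sqrt{\frac{2\gamma}{\tau_t}}=\frac{2\gamma}{n_t}.
\]
Since $u^\top\Lambda_tv=0$ and $u^\top\Lambda_tu\le\tau_t$, we have $\|z\|_{\Lambda_t}^2\le(d-1)\gamma+2\gamma=\beta^2$. Also $p\ge q$, because $\tau_t\ge d\lambda_t\ge2\lambda_t$. Hence $\langle\thh_t,z\rangle\ge q(\cos\alpha+\sin\alpha)\ge q$, and
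\[
1+2q+p^2\le\|\thh_t+z\|^2\le\mu^2\le\langle a_{t+1},\thh_t\rangle^2+2\beta w_t+\beta^2w_t^2.
\]
Subtracting $\langle a_{t+1},\thh_t\rangle^2$ proves the lemma. \qed

\end{document}
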